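# The length of the stagnation that augmentation of restarted GMRES can remove

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Zítko gave conditions under which GMRES($m$), augmented with a fixed space of dimension $k$, converges for every initial approximation. We determine how much stagnation can be removed in this way. If the augmented method always converges, however slowly, then unrestarted GMRES obeys a geometric bound that depends only on $m$, $k$ and the condition number $\kappa$. Every sufficiently long plateau of GMRES at the start of a run therefore gives a lower bound for $k$. This holds for all non-singular matrices and all added spaces, invariant or not. In particular, $k\geqslant1$ vectors cannot remove an initial stagnation of more than $800m^4k\kappa^m$ steps.

Conversely, for $\kappa>1$ we construct normal matrices for which the eigenvectors of the $k$ eigenvalues closest to zero remove a stagnation of at least $cm^{-10}k\kappa^m$ steps, where $c>0$ is an absolute constant. So $k\kappa^m$ is the exact order for each fixed $m$, and one eigenvector can remove a stagnation that is exponentially long in $m$. For unitary matrices the maximal length is exactly $(m+1)(k+1)-2$.

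KEY WORDS: restarted GMRES; augmented Krylov subspace; stagnation; lower bounds; condition number

## 1. INTRODUCTION

This paper deals with restarted minimal residual methods for a non-singular system

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n \tag{1}$$

GMRES($m$) makes no progress from a residual $w\ne0$ satisfying

$$w^HA^jw=0\quad\text{for } j=1,\dots,m \tag{2}$$

We call such a vector *$m$-stagnant*. An $N$-stagnant residual defeats every restart length up to $N$, and it is left unchanged by the first $N$ steps of unrestarted GMRES.

Morgan [1] proposed adding $k$ approximate eigenvectors to each Krylov subspace. The resulting method GMRES($m,k$) is analysed in References [2, 3]. Zítko [4, Corollaries 3.2 and 3.6] proved that, with a fixed added space $\mathscr Y$, it converges for every initial approximation if no $m$-stagnant vector is orthogonal to $A\mathscr Y$. He concluded that augmentation can remove stagnation in many cases.

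We ask how far this conclusion extends. Consider all matrices, of any order and with condition number at most $\kappa$, for which Zítko's condition holds with some space of dimension at most $k$. Let $N_*(m,k,\kappa)$ be the supremum of those $N$ for which one of these matrices has an $N$-stagnant vector. We prove that, for all $m,k\geqslant1$ and $\kappa\geqslant1$,

$$c\,m^{-10}\,k\kappa^m\leqslant N_*(m,k,\kappa)\leqslant 800\,m^4\,k\kappa^m \tag{3}$$

with an absolute constant $c>0$. Beyond the right-hand side, no choice of $k$ vectors and no refinement of the estimates in Reference [4] can guarantee convergence. The left-hand side is reached with the customary choice, the eigenvalues closest to zero.

The closest earlier estimates need more information about $A$. Elman's bound [5] and the non-stagnation conditions of Simoncini and Szyld [6] use a polynomial in $A$ whose Hermitian part is definite on the whole space. The resulting rates degenerate with the margin of definiteness. Embree [7] extends Elman's bound by a change of inner product, and Spillane and Szyld [8] combine field-of-values bounds with deflation. Crouzeix and Greenbaum [9] need no margin, because they cut a disc about the origin out of the field of values, but the remaining set must not surround the origin. If $\mathscr Y$ is invariant and a convergence factor of GMRES($m,k$) is known, a standard argument transfers it to GMRES (see Remark 4.2). Our hypothesis contains no factor, no invariance and no normality. To our knowledge, neither inequality in (3) was known.

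Section 2 recalls the convergence criterion. Section 3 proves the lower bound for $k$ and extends it to low-rank preconditioners. Section 4 contains the matching examples.

Norms are Euclidean, arithmetic is exact, and $P_{\mathscr V}$ is the orthogonal projector onto $\mathscr V$. The compression of $B$ to $\mathscr V$ is $P_{\mathscr V}B|_{\mathscr V}$. The coefficients of a polynomial $f$ are denoted by $f_j$, and $r_N$ is the residual after $N$ steps of unrestarted GMRES. We assume $\|A\|\,\|A^{-1}\|\leqslant\kappa$ and write

$$\sigma=\kappa+\kappa^2+\dots+\kappa^m,\qquad \langle z\rangle=\max\{1,|z|\}$$

## 2. GMRES($m,k$) WITH A FIXED ADDED SPACE

Let $\dim\mathscr Y\leqslant k$. One run of GMRES($m,k$) replaces the residual $r$ by its component orthogonal to $A\mathscr K_m(A,r)+A\mathscr Y$. The method is called *convergent* if the residuals tend to zero for every initial residual. As in the two corollaries of Reference [4], the same $\mathscr Y$ serves all runs and all initial residuals. Some restriction of this kind is necessary, since adding the error vector would solve (1) at once.

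**Lemma 2.1** (cf. Reference [4])
GMRES($m,k$) is convergent if and only if $(A\mathscr Y)^\perp$ contains no $m$-stagnant vector.

*Proof*
An $m$-stagnant vector in $(A\mathscr Y)^\perp$ is left unchanged by every run. If there is none, the continuous function

$$\max\Big\{\|P_{A\mathscr Y}w\|,\ \max_{1\leqslant j\leqslant m}|w^HA^jw|/\|A^jw\|\Big\}$$

has a positive minimum $\gamma$ on the unit sphere. Each run then multiplies the residual norm by at most $(1-\gamma^2)^{1/2}$. □

Hence $N_*(m,k,\kappa)+1$ is the shortest restart with which plain GMRES is convergent for every matrix in the class defining $N_*$.

## 3. THEORETICAL ANALYSIS OF THE NUMBER OF ADDED VECTORS

The absence of stagnant vectors does not imply that some polynomial in $A$ of degree at most $m$, vanishing at zero, has a definite Hermitian part [10]. Semidefiniteness can, however, be recovered at the cost of $m-1$ dimensions. The next lemma is a version of a known index criterion for zeros of quadratic maps (see Agrachev and Sachkov [11, Chapter 20]). We include a proof.

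**Lemma 3.1**
Let the subspace $\mathscr L_0$ contain no $m$-stagnant vector. Then there are a polynomial $p\ne0$ with $\deg p\leqslant m$, $p(0)=0$, and a subspace $\mathscr L$ of codimension at most $m-1$ in $\mathscr L_0$, such that

$$\operatorname{Re}\,x^Hp(A)x\leqslant0\quad\text{for all }x\in\mathscr L \tag{4}$$

*Proof*
Put $F(x)=(x^HA^jx)_{j=1}^m$. By assumption, $F$ maps $\mathscr L_0\setminus\{0\}$ into $\mathbb C^m\setminus\{0\}$. For a unit vector $a\in\mathbb C^m$, let $H(a)$ be the compression to $\mathscr L_0$ of the Hermitian part of $\sum_j\bar a_jA^j$. Then $x^HH(a)x=\operatorname{Re}a^HF(x)$. It suffices to find $a$ for which $H(a)$ has fewer than $m$ positive eigenvalues.

Suppose there is no such $a$. The positive part $H_+=\frac12(H+(H^2)^{1/2})$ is a continuous semialgebraic function of $a$, and it has rank at least $m$. With $n_0=\dim\mathscr L_0$, the set $\{(a,y):H_+(a)y=0\}$ therefore has real dimension at most

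$$(2m-1)+(2n_0-2m)<2n_0$$

Hence some $y\in\mathscr L_0$ satisfies $H_+(a)y\ne0$ for all $a$. The maps

$$F_t(a)=F\big((1-t)H_+(a)y+ty\big),\qquad 0\leqslant t\leqslant1$$

never vanish, because $(1-t)H_++tI$ is positive definite for $t>0$. The map $F_1$ is constant. On the other hand,

$$\operatorname{Re}a^HF_0(a)=y^HH_+(a)^3y>0$$

so a linear homotopy in $\mathbb C^m\setminus\{0\}$ joins $F_0$ to the inclusion of the unit sphere. That inclusion is not null-homotopic, which is a contradiction. □

We next show that (4) forces GMRES to converge. We work with determinants, because discarding $d$ directions changes a determinant by only $d$ factors. Subharmonic functions built from singular values were used for low-rank perturbations by Nevanlinna [12].

For a linear map $W:\mathscr V\to\mathscr X$, let $\operatorname{vol}W$ be the product of its $\min\{\dim\mathscr V,\dim\mathscr X\}$ singular values.

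**Lemma 3.2**
Let $W:\mathscr V\to\mathscr X$ be injective and $\mathscr V\neq\{0\}$.

(i) If the singular values of $W$ lie in $[a,b]$ and $\mathscr U$ has codimension $q$ in $\mathscr V$, then
$$a^q\operatorname{vol}(W|_{\mathscr U})\leqslant\operatorname{vol}W\leqslant b^q\operatorname{vol}(W|_{\mathscr U})$$

(ii) If $R:\mathscr X\to\mathscr V$ satisfies $RW=I$ and $\dim\mathscr X-\dim\mathscr V\leqslant q$, then
$$1\leqslant\operatorname{vol}W\operatorname{vol}R\leqslant(\|W\|\,\|R\|)^q$$

*Proof*
Part (i) follows from Cauchy's interlacing theorem for $W^HW$. For (ii), choose orthonormal bases in which $W=\binom{W_1}{0}$ with $W_1$ square. Then $R=(W_1^{-1},R_2)$ and

$$(\operatorname{vol}W\operatorname{vol}R)^2=\det(W_1RR^HW_1^H),\qquad W_1RR^HW_1^H=I+W_1R_2R_2^HW_1^H$$

The eigenvalues of this matrix lie in $[1,\|W\|^2\|R\|^2]$, and at most $q$ of them differ from 1. □

**Theorem 3.3**
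Let $p\ne0$, $\deg p\leqslant m$, $p(0)=0$, and let (4) hold on a subspace $\mathscr L$ of codimension at most $d$ in $\mathbb C^n$. Then, for every $r_0$ and $N$,

$$\|r_N\|\leqslant 6m\,5^{d+1}\exp\Big(-\frac{N}{150m^2\sigma}\Big)\|r_0\| \tag{5}$$

*Proof*
We may assume $N>d$ and $r_N\ne0$, since (5) is trivial otherwise. After scaling $A$, the variable of $p$, and $r_0$, we have $\|r_0\|=1$, $\|A\|\leqslant\kappa$ and $\|T\|=1$, where $T=A^{-1}$. The spaces

$$\mathscr X=\mathscr K_{N+1}(A,r_0),\qquad \mathscr V=A\mathscr K_N(A,r_0)$$

have dimensions $N+1$ and $N$, and $I-zT$ maps $\mathscr V$ injectively into $\mathscr X$. Define

$$\Phi(z)=-\log\operatorname{dist}\big(r_0,(I-zT)\mathscr V\big)=-\log\min\{\|f(A)r_0\|:\deg f\leqslant N,\ f(z)=1\}$$

Thus $\Phi(0)=-\log\|r_N\|$. The choices $f=1$ and $f(\lambda)=(\lambda/z)^N$ give

$$\Phi(z)\geqslant\max\{0,\ N\log(|z|/\kappa)\} \tag{6}$$

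The Gram determinant of $r_0,(A-z)r_0,\dots,(A-z)A^{N-1}r_0$ does not depend on $z$, because these vectors arise from the Krylov basis by a unit triangular transformation. It equals $e^{-2\Phi(z)}$ times the Gram determinant of the last $N$ vectors. Therefore

$$\Phi(z)=\Phi(0)+\log\operatorname{vol}\big((I-zT)|_{\mathscr V}\big) \tag{7}$$

Put $t=e^{-1/m}$ and $s=\sqrt t$. Then $(1-t)^{-1}\leqslant2m$ and $(1-s)^{-1}\leqslant2m+1$.

*Step 1: an upper bound for $\Phi$ on the circle $|z|=t$.* Let $T_{\mathscr V}$ be the compression of $T$ to $\mathscr V$. The function

$$h(z)=\Phi(0)+\log|\det(I-zT_{\mathscr V})|$$

is harmonic for $|z|<1$. Lemma 3.2(ii), with $R=(I-zT_{\mathscr V})^{-1}P_{\mathscr V}$ and $q=1$, gives $\Phi\leqslant h+\log6m$ for $|z|\leqslant s$. By (6), $h+\log 6m$ is non-negative there. Since $(s+t)/(s-t)=(1+s)/(1-s)\leqslant5m$, Harnack's inequality yields

$$\Phi(z)\leqslant5m\,(\Phi(0)+\log6m)\quad\text{for }|z|=t \tag{8}$$

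*Step 2: a superharmonic function close to $\Phi$.* Let $u=\operatorname{Re}p$. Multiply $p$ by a positive number so that $\max_{|z|\leqslant t}u=1$, and choose $z_0$ with $|z_0|=t$ and $u(z_0)=1$. The inequalities of Carathéodory and Harnack, applied to $1-p$ in $|z|<t$, give

$$|p_j|\leqslant2t^{-j}\leqslant2e,\qquad\text{and}\qquad u(z)\geqslant\tfrac12\ \Rightarrow\ |z|\geqslant t/3 \tag{9}$$

The space $\mathscr U=\{y\in\mathscr V:T^my\in\mathscr L\}$ has codimension at most $d$ in $\mathscr V$. Put $W(z)=(I-zT)|_{\mathscr U}$ and

$$Q(z)=\sum_{j=1}^mp_jT^{m-j}\sum_{i=0}^{j-1}(zT)^i,\qquad\text{so that}\qquad Q(z)(I-zT)=(p(A)-p(z))T^m$$

Let $B$ be the compression of $p(A)$ to $\mathscr L$. By (4), $\|(B-p(z))^{-1}\|\leqslant1/u(z)$ whenever $u(z)>0$. For such $z$ define $R(z):\mathscr X\to\mathscr U$ by

$$R(z)=P_{\mathscr U}\Big[\sum_{i=0}^{m-1}(zT)^i+z^m(B-p(z))^{-1}P_{\mathscr L}Q(z)\Big]$$

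For $y\in\mathscr U$, the operator in brackets sends $(I-zT)y$ to $(I-z^mT^m)y+z^mT^my=y$. Hence $R(z)W(z)=I$. If $u(z)\geqslant\frac12$, then

$$\|W(z)\|\leqslant2\langle z\rangle,\qquad\|R(z)\|\leqslant\big(m+2em(m+1)\big)\langle z\rangle^{2m-1}\leqslant12m^2\langle z\rangle^{2m-1}$$

By the Cauchy–Binet formula, $(\operatorname{vol}R(z))^2$ is a non-vanishing sum of squared moduli of holomorphic functions. Consequently

$$v(z)=\Phi(0)-\log\operatorname{vol}R(z)$$

is continuous and superharmonic on $\{u>0\}$.

For $u(z)\geqslant\frac12$, relation (7) and the upper bounds of Lemma 3.2 give

$$\Phi(z)\leqslant v(z)+(d+1)\log\big(24m^2\langle z\rangle^{2m}\big)+d\log(2\langle z\rangle)$$

At these points $\langle z\rangle\leqslant3|z|/t$ by (9). Hence

$$\Phi(z)\leqslant\tilde v(z):=v(z)+(d+1)\log\big(48m^2(3|z|/t)^{2m+1}\big) \tag{10}$$

and $\tilde v$ is again superharmonic. The singular values of $I-z_0T$ are at least $1-t$, so the lower bounds of Lemma 3.2 give $v(z_0)\leqslant\Phi(z_0)+d\log2m$. Thus

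$$\tilde v(z_0)\leqslant\Phi(z_0)+(d+1)\log(288m^39^m)\leqslant\Phi(z_0)+8m(d+1) \tag{11}$$

*Step 3: the minimum principle.* The bounded open set

$$\Omega=\{z:u(z)>\tfrac12,\ |z|<\kappa/t\}$$

contains $z_0$. On the circle $|z|=\kappa/t$ we have $\Phi\geqslant N/m$ by (6), and $u\leqslant2e^2\sigma\leqslant15\sigma$ by (9). On the rest of $\partial\Omega$ we have $u=\frac12$ and $\Phi\geqslant0$. By (10),

$$\tilde v\geqslant\frac{N}{15m\sigma}\Big(u-\frac12\Big)$$

on $\partial\Omega$, and hence throughout $\Omega$. Evaluating at $z_0$ and using (8) and (11), we obtain

$$\frac N{30m\sigma}\leqslant5m(\Phi(0)+\log6m)+8m(d+1)$$

Since $e^{8/5}<5$, this proves (5). □

We can now state the lower bound for the number of added vectors.

**Theorem 3.4**
Let some subspace of codimension at most $k$ contain no $m$-stagnant vector. This holds, in particular, if GMRES($m,k$) is convergent for some added space. Then every run of unrestarted GMRES satisfies

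$$\|r_N\|\leqslant 6m\,5^{k+m}\exp\Big(-\frac{N}{150m^2\sigma}\Big)\|r_0\| \tag{12}$$

Equivalently, whenever $r_N\ne0$,

$$k\geqslant\frac1{\log5}\Big(\frac N{150m^2\sigma}-\log\frac{6m\|r_0\|}{\|r_N\|}\Big)-m \tag{13}$$

If $k\geqslant1$ and $A$ has an $N$-stagnant vector, then

$$N\leqslant400m^2(k+m)\sigma\leqslant800m^4k\kappa^m \tag{14}$$

*Proof*
By Lemma 3.1, Theorem 3.3 applies with $d=k+m-1$. This gives (12) and (13). For (14), put $r_N=r_0$ and use $\log6m\leqslant k+m\leqslant2km$ and $\sigma\leqslant m\kappa^m$. □

**Remark 3.1**
Suppose one GMRES run violates (13). Then, for every added space of dimension $k$, some residual makes GMRES($m,k$) stagnate for ever. The factors $q_1$ and $q_3$ of Reference [4] then equal 1, whatever vectors and weights are chosen. For example, fix $m$ and $\kappa$ and consider a family of systems on which GMRES needs a number of steps proportional to $n$ to halve the residual. Convergence of GMRES($m,k$) on this family requires $k$ proportional to $n$.

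Another remedy discussed in Reference [4] is a preconditioner that differs from the identity by a matrix of low rank [13]. A fixed preconditioner of this kind meets a similar obstruction.

**Corollary 3.5**
Let $\tilde A$ be non-singular with $\operatorname{rank}(\tilde A-A)\leqslant k$, and let GMRES($m$) be convergent for $\tilde A$. Then (12)–(14) hold for $A$ with $mk$ in place of $k$. No bound on the condition number of $\tilde A$ is needed.

*Proof*
The equations $(\tilde A-A)A^jw=0$, $0\leqslant j<m$, define a subspace of codimension at most $mk$. On it, $\tilde A^jw=A^jw$ for $j\leqslant m$. It therefore contains no $m$-stagnant vector of $A$. □

**Remark 3.2**
For real $A$ and $\mathscr Y$, it suffices in Theorem 3.4 to assume convergence for real residuals. The proof of Lemma 3.1 works with $a\in\mathbb R^m$, the dimension count becoming $(m-1)+(n_0-m)<n_0$. Inequality (4) then extends to the complexification of $\mathscr L$.

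## 4. EXAMPLES, CONCLUSIONS AND REMARKS

From now on, $\alpha=\pi/(m+1)$ and $p$ denotes the polynomial of degree $m$ given by

$$p(z)=-\frac1{m^2}\sum_{j=1}^m\frac{\sin j\alpha}{\sin\alpha}z^j=-\frac{z(1+z^{m+1})}{m^2(1-2z\cos\alpha+z^2)} \tag{15}$$

Its real part on the unit circle is

$$\operatorname{Re}p(e^{i\theta})=\frac{1+\cos(m+1)\theta}{2m^2(\cos\alpha-\cos\theta)} \tag{16}$$

This is a classical extremal cosine polynomial with zero mean (cf. Reference [14]). It is positive on the arc $\alpha\leqslant|\theta|\leqslant\pi$, except at finitely many points.

Both examples use the following observation. Let $A$ be diagonal and non-singular, with $\operatorname{Re}p(\lambda)>0$ for all eigenvalues other than $k$ designated ones. Let $\mathscr Z$ be spanned by the eigenvectors of the designated eigenvalues. Then $\operatorname{Re}w^Hp(A)w>0$ for non-zero $w\perp\mathscr Z=A\mathscr Z$. By Lemma 2.1, GMRES($m,k$) augmented with $\mathscr Z$ is convergent.

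### Example 1: unitary matrices

The example uses the complete stagnation produced by equally spaced eigenvalues [15].

**Theorem 4.1**
For $m,k\geqslant1$, $N_*(m,k,1)=(m+1)(k+1)-2$.

*Proof*
Put $M=(m+1)(k+1)-1$. A matrix with condition number 1 is a multiple of a unitary matrix. If $w$ is $M$-stagnant, then $w,Aw,\dots,A^Mw$ are mutually orthogonal. Every non-zero vector in

$$\operatorname{span}\{A^{(m+1)j}w:0\leqslant j\leqslant k\}$$

is therefore $m$-stagnant. This space has dimension $k+1$ and meets $(A\mathscr Y)^\perp$ non-trivially, so $N_*\leqslant M-1$.

Conversely, let $A$ be diagonal of order $M$ with eigenvalues $e^{i\theta_j}$, where $\theta_j=(2j-k-1)\pi/M+\varepsilon$. The vector of ones is $(M-1)$-stagnant. Since $(k+1)\pi/M>\alpha$, we have $\alpha<\theta_j<2\pi-\alpha$ for $k<j\leqslant M$ and small $\varepsilon$. Choose $\varepsilon$ so that these points avoid the zeros of (16), and add the first $k$ eigenvectors. □

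### Example 2: normal matrices with $\kappa>1$

We seek a set of eigenvalues on which no non-zero polynomial of degree at most $N$, vanishing at zero, has non-negative real part. The set has two parts. Two grids on the unit circle force such a polynomial to have substantial coefficients of high order. Then $m$ long regions, on which $\operatorname{Re}p>0$, force these coefficients to be small.

**Lemma 4.2**
Let $\nu\geqslant2$, and let $\Lambda_0$ consist of the roots of $z^\nu=1$ and of $z^{\nu+1}=1$. If $f(0)=0$ and $\operatorname{Re}f\geqslant0$ on $\Lambda_0$, then

$$\sum_{j<\nu}|f_j|\leqslant2(\nu-1)^2\sum_{j\geqslant\nu}|f_j| \tag{17}$$

*Proof*
Put $\tau=\sum_{j\geqslant\nu}|f_j|$, $c_j=f_j$ for $1\leqslant j<\nu$, and $c_\nu=0$. The function $2\tau+2\operatorname{Re}\sum_{j<\nu}c_jz^j$ is non-negative on each grid and has mean $2\tau$ there. Its discrete Fourier coefficients are bounded by this mean, so

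$$|c_j+\bar c_{\mu-j}|\leqslant2\tau\quad\text{for }\mu\in\{\nu,\nu+1\},\ 1\leqslant j<\mu$$

The pair $(\mu,j)=(\nu+1,1)$ gives $|c_1|\leqslant2\tau$. The pairs $(\nu,j)$ and $(\nu+1,j+1)$ give $|c_{j+1}-c_j|\leqslant4\tau$. Hence $|c_j|\leqslant2(2j-1)\tau$, and summation yields (17). □

We need some bounds for $p$. Its coefficients are at most $1/m$ in modulus. Thus $|p(z)|\leqslant\langle z\rangle^m$, $|zp'(z)|\leqslant m\langle z\rangle^m$, and $|p(z)|<1$ for $|z|<1$. For $|z|\geqslant1$, the second expression in (15) gives $4m^2|p(z)|\geqslant|z|^m-1$. Consequently,

$$|p(z)|\geqslant1\quad\Rightarrow\quad1\leqslant|z|^m\leqslant5m^2|p(z)|\quad\text{and}\quad|zp'(z)|\leqslant5m^3|p(z)| \tag{18}$$

The zeros of $p$ lie in the closed unit disc. By the Gauss–Lucas theorem so do its critical points, and hence also its critical values.

**Lemma 4.3**
Let $\rho\geqslant1$, $\beta\geqslant2\rho$, $\Delta=\{\zeta:|\zeta-\beta-1|<\beta\}$, and let $J$ be a positive integer. Let $\deg f\leqslant mJ$ and $\operatorname{Re}f\geqslant0$ on $p^{-1}(\Delta)$. Put $a=10m^2$ and $\mathcal M=\sum_j|f_j|a^{j/m}$. Then

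$$j|f_j|\rho^{j/m}\leqslant10^6m^3\mathcal M\rho\,e^{6J\rho/\beta}\quad\text{for all }j\geqslant1 \tag{19}$$

*Proof*
The disc $\Delta$ lies in $\operatorname{Re}\zeta>1$ and contains no critical value. Hence $p^{-1}(\Delta)$ is covered by $m$ holomorphic inverse branches $z(\zeta)$. For each branch, $g(\zeta)=f(z(\zeta))$ has non-negative real part. By (18), $\operatorname{Re}g(2)\leqslant\mathcal M$.

Let $\delta$ be the distance from $\zeta\in\Delta$ to $\partial\Delta$. Put $\omega=(\beta+1-\zeta)/\beta$ and $\omega_1=1-1/\beta$, the value of $\omega$ at $\zeta=2$. We have

$$|1-\omega_1\omega|\leqslant2|\zeta|/\beta,\qquad1-|\omega|^2\geqslant\delta/\beta,\qquad1-\omega_1^2\geqslant1/\beta$$

Harnack's inequality in the unit disc gives

$$\operatorname{Re}g(\zeta)\leqslant\frac{4|1-\omega_1\omega|^2}{(1-|\omega|^2)(1-\omega_1^2)}\operatorname{Re}g(2)\leqslant\frac{16|\zeta|^2\mathcal M}\delta$$

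Moreover, $|g'(\zeta)|\leqslant2\operatorname{Re}g(\zeta)/\delta$. By the chain rule and (18),

$$|zf'(z)|\leqslant160m^3\mathcal M|\zeta|^3/\delta^2\quad\text{whenever }\zeta=p(z)\in\Delta \tag{20}$$

On the circle $|\zeta-\beta-1|=\beta-\rho$ we have $\delta=\rho$. The point $\zeta_*=1+2\rho$ lies inside this circle, at distance $\rho$ from it. Therefore $|\zeta|\leqslant4|\zeta-\zeta_*|$ on the circle. The function

$$F(z)=\frac{zf'(z)}{(p(z)-\zeta_*)^3}\Big(\frac{\beta-\rho}{p(z)-\beta-1}\Big)^J$$

is holomorphic on $E=\{z:|p(z)-\beta-1|\geqslant\beta-\rho\}$ and vanishes at infinity. By (20) and the maximum principle, $|F|\leqslant64\cdot160m^3\mathcal M/\rho^2$ on $E$.

If $|z|^m=\rho$, then $|p(z)|\leqslant\rho$. Hence $z\in E$ and $|p(z)-\zeta_*|\leqslant4\rho$, which gives

$$|zf'(z)|\leqslant64^2\cdot160\,m^3\mathcal M\rho\Big(\frac{\beta+1+\rho}{\beta-\rho}\Big)^J\leqslant10^6m^3\mathcal M\rho\,e^{6J\rho/\beta}$$

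Cauchy's coefficient estimate now yields (19). □

**Theorem 4.4**
Let $m,k\geqslant1$, $\kappa>1$ and $c=10^{-15}$. There are an integer $N\geqslant c\,m^{-10}k\kappa^m$ and a diagonal matrix $A$, of order at most $2N+k+1$ and condition number at most $\kappa$, with the following properties.

(i) $A$ has an $N$-stagnant vector.

(ii) Exactly $k$ eigenvalues, counted with multiplicity, have the smallest modulus. GMRES($m,k$) augmented with their eigenvectors is convergent.

*Proof*
Put

$$l=\lceil k/4\rceil,\qquad\nu=2lm,\qquad\rho=10^{12}m^9,\qquad\beta=\kappa^m/(15m^2)$$

We first find $N$ and a compact set $\Lambda$ with the following property.

> (P) Every polynomial $f\neq0$ with $\deg f\leqslant N$ and $f(0)=0$ has negative real part at some point of $\Lambda$.

If $\beta<2\rho$, take $\Lambda=\Lambda_0$ and $N=\nu-1$. Property (P) follows from (17). In this case $\kappa^m<3\cdot10^{13}m^{11}$, so $N\geqslant km/4\geqslant c\,m^{-10}k\kappa^m$.

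If $\beta\geqslant2\rho$, take

$$\Lambda=\Lambda_0\cup p^{-1}(\overline\Delta),\qquad J=\lfloor l\beta/\rho\rfloor,\qquad N=mJ$$

Then $N\geqslant ml\beta/(2\rho)\geqslant c\,m^{-10}k\kappa^m$. Suppose $f$ violates (P), so that $\mathcal M>0$. From (17) and then (19),

$$\mathcal M\leqslant2\nu^2\sum_{j\geqslant\nu}|f_j|a^{j/m}\leqslant2\nu^2\cdot10^6m^3\mathcal M\rho\,e^{6l}\sum_{j\geqslant\nu}\frac{(a/\rho)^{j/m}}j$$

Grouping the terms into blocks of length $m$ bounds the last sum by $(2m/\nu)(a/\rho)^{2l}$. Since $a/\rho=10^{-11}m^{-7}$, we obtain

$$1\leqslant8\cdot10^7\,l\,m^7e^{6l}\,(10^{-11}m^{-7})^{2l-1}$$

The right-hand side is less than $1/3$ for $l=1$ and decreases with $l$. This contradiction proves (P).

Next we locate the points of $\Lambda$. Let $\Lambda_1$ consist of the points of $\Lambda_0$ with $|\arg z|<\alpha$. Both grids have at most $2l(m+1)$ points, so each contributes at most $2l-1$ points to $\Lambda_1$. They share the point 1, whence $|\Lambda_1|\leqslant4l-3\leqslant k$. Every other point of $\Lambda$ lies in the closure of

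$$G=\{z:1<|z|<\kappa,\ \operatorname{Re}p(z)>0\}$$

For grid points this follows from (16). On $p^{-1}(\overline\Delta)$ we have $\operatorname{Re}p\geqslant1$ and, by (18), $1\leqslant|z|^m\leqslant5m^2(2\beta+1)<\kappa^m$.

By compactness, $\min_\Lambda\operatorname{Re}f$ is bounded above by a negative constant when $f$ ranges over the polynomials in (P) with unit coefficient vector. Property (P) therefore survives when $\Lambda\setminus\Lambda_1$ is replaced by a sufficiently dense finite subset $\Lambda_2$ of $G$.

By the separation theorem, the origin lies in the convex hull of the points $(\lambda,\dots,\lambda^N)\in\mathbb C^N$, $\lambda\in\Lambda_1\cup\Lambda_2$. Thus there are weights $t_\lambda\geqslant0$ with

$$\sum_\lambda t_\lambda=1,\qquad\sum_\lambda t_\lambda\lambda^j=0\quad\text{for }j=1,\dots,N$$

By Carathéodory's theorem, at most $2N+1$ of the weights need be positive.

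Take as diagonal entries of $A$ the points of $\Lambda_1$, a further $k-|\Lambda_1|$ copies of 1 with weight zero, and the points of $\Lambda_2$ with positive weight. The vector with entries $\sqrt{t_\lambda}$ is $N$-stagnant. Exactly $k$ eigenvalues have modulus 1 and the others lie in $G$. Hence the condition number is at most $\kappa$, and (ii) follows from the observation after (16). □

Theorems 3.4, 4.1 and 4.4 together prove the result announced in the introduction.

**Theorem 4.5**
For all $m,k\geqslant1$ and $\kappa\geqslant1$,

$$10^{-15}m^{-10}k\kappa^m\leqslant N_*(m,k,\kappa)\leqslant800m^4k\kappa^m$$

In particular, $\lim_{m\to\infty}N_*(m,k,\kappa)^{1/m}=\kappa$ for every fixed $k\geqslant1$ and $\kappa\geqslant1$.

**Remark 4.1**
For $k\geqslant m$ and $\kappa>1$, the factor $m^{-10}$ can be removed. Apply Theorem 4.4 with parameters $(1,\lfloor k/m\rfloor,\kappa^m)$, and replace each eigenvalue by its $m$ roots of order $m$, sharing its weight equally among them. The new vector is $mN$-stagnant, and $\operatorname{Re}(-\lambda^m)>0$ for all but at most $k$ eigenvalues. Hence $N_*(m,k,\kappa)\geqslant\frac12ck\kappa^m$. The constants have not been optimized, and the exact polynomial factor in $m$ is not determined here for $\kappa>1$.

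**Remark 4.2**
Like Zítko's conditions, Theorem 4.4 asserts convergence but not speed. An invariant space that removes a long stagnation necessarily gives slow worst-case convergence. Let $\mathscr Z$ be invariant, with eigenvalues $\lambda_1,\dots,\lambda_k$, and let each run of GMRES($m,k$) multiply the residual norm by at most $\gamma$. After $i$ runs the residual lies in $f(A)r_0+\mathscr Z$, where $f(0)=1$ and $\deg f\leqslant mi$. The matrix $\prod_j(I-A/\lambda_j)$ annihilates $\mathscr Z$ and has norm at most $(1+\kappa)^k$. Therefore

$$\|r_{mi+k}\|\leqslant(1+\kappa)^k\gamma^i\|r_0\|$$

An $N$-stagnant vector thus forces $\gamma^{\lfloor(N-k)/m\rfloor}\geqslant(1+\kappa)^{-k}$. This standard estimate places no limit on $N$ as $\gamma\to1$. Theorem 4.5 shows that a limit exists nevertheless, and that it is $k\kappa^m$ up to a polynomial factor in $m$.
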